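# A Short Convergence Proof for a Distributed Epidemic Suppression Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mai, Battou and Mills proposed a relaxed Jacobi algorithm for allocating curing resources in a strongly connected network. They proved that it converges geometrically, at an explicit rate, from any initial point and for any constant step sizes in $(0,1)$. This paper gives a simpler proof of the full theorem. The proof follows the increments of the algorithm instead of its distance to an optimal solution. It therefore needs no prior existence result, no Perron-Frobenius theory and no compactness argument. It also improves the contraction factor over $d$ iterations from $1-2\gamma^d$ to $1-N\gamma^d$, where $N\ge2$ is the number of nodes, $d$ is the undirected diameter, and $\gamma$ is the constant of the original theorem.**

***Index Terms*—distributed optimization, matrix balancing, convergence rate, epidemic control.**

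## I. Introduction

PROTECTING a network against an infection requires deciding how much curing effort each node receives. For the mean-field susceptible-infected-susceptible (SIS) model with linear costs, Mai, Battou and Mills [1] reduced this decision to minimizing a sum of exponentials, and solved the resulting problem by local message passing. Their main result [1, Thm. 2] is that the algorithm converges geometrically, at a rate bounded in terms of the network diameter. In this paper, we prove that theorem from first principles by a shorter route.

**Related works:** The minimization problem is known as matrix balancing and goes back to Osborne [2]. Its coordinate descent algorithms are analyzed in [3], [4], with guarantees of a different form from the one considered here. The Jacobi iteration without relaxation is the ideal version of Tomlin's HOTS algorithm. Fercoq [5, Thm. 3.6] proved its linear convergence under irreducibility and primitivity conditions, by combining an existence theorem with nonlinear Perron-Frobenius theory. A general convergence theorem for order-preserving maps is given in [6, Thm. 3.2]; it assumes a fixed point and provides no rate. Asynchronous distributed balancing is studied in [7], whose full text we have not examined. The closest work is [1] itself, which contains the only proof of the explicit rate known to us. That proof first establishes that an optimal solution exists, and then treats the error relative to it as a consensus iteration.

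**Our contributions:** We show that the increments of the algorithm suffice for the whole analysis. They obey a linear stochastic recursion, they bound the coefficients of that recursion from below, and summing them produces an optimal solution. This removes the existence proof, the compactness arguments and the final refinement step of [1]. It also gives an error bound in terms of the latest increment.

The individual tools are not new. The stochastic Jacobian appears in [1], [5], and the bound on $d$-fold products is used in [1]. Tracking the span of successive differences is standard in value iteration [8], [9]. The contraction estimate for positive stochastic matrices is the classical one of Markov and Doeblin; see [10]. Our bound along directed paths is an explicit instance of the boundedness of super-eigenspaces, due to Gaubert and Gunawardena [11, Thm. 4]. We prove each of these facts in the form needed, so the argument relies on no cited result.

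Section II recalls the problem and the algorithm. Section III states the theorem and compares the two proofs, and Section IV gives examples. The Appendix contains the complete proof.

**Notation and terminology:** We write $\mathbf 1$ for the all-ones vector, $\|\mathbf v\|_\infty=\max_i|v_i|$, and $\mathrm{sp}(\mathbf v)=\max_i v_i-\min_i v_i$. The span $\mathrm{sp}$ is a continuous convex function that is unchanged by adding multiples of $\mathbf 1$. A matrix is stochastic if it is nonnegative and its rows sum to one. We use the convention $0^0=1$.

## II. Problem Formulation and Assumptions

### A. Resource Allocation Problem

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, with weights $b_{ij}>0$ for $(ij)\in\mathcal E$ and $b_{ij}=0$ otherwise. Let $\mathcal N_i=\{l\mid b_{il}+b_{li}>0\}$ collect the in- and out-neighbors of $i$, and let $d$ be the diameter of $\mathcal G$ when edge directions are ignored.

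*Assumption 1:* The graph $\mathcal G$ has $N\ge 2$ nodes, does not vary with time, and is strongly connected.

The problem of interest is

$$\min_{\mathbf y\in\mathbb R^N}\ F(\mathbf y):=\sum_{(ij)\in\mathcal E}b_{ij}e^{y_j-y_i}.\tag{1}$$

We denote its solution set by $Y^*$, and do not assume that $Y^*$ is nonempty.

In [1], $b_{ij}=w_i\beta_{ij}$, where $w_i$ is a unit curing cost and $\beta_{ij}$ an infection rate. A point $\mathbf y^*\in Y^*$ then gives the cheapest curing rates $\delta_i=\sum_j\beta_{ij}e^{y_j^*-y_i^*}-\lambda_0$ for a target decay rate $\lambda_0\le0$. This interpretation is not used below.

Define

$$P_i(\mathbf z)=\sum_j b_{ij}e^{z_j},\qquad Q_i(\mathbf z)=\sum_k b_{ki}e^{-z_k},$$

which are positive by Assumption 1. The function $F$ is convex and invariant under shifts along $\mathbf 1$, and

$$\partial_iF(\mathbf z)=e^{z_i}Q_i(\mathbf z)-e^{-z_i}P_i(\mathbf z),\qquad \sum_i\partial_iF(\mathbf z)=0.\tag{2}$$

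### B. Algorithm and Rate Parameters

Given step sizes $\alpha_i\in(0,1)$, Algorithm 1 of [1] is the iteration

$$\mathbf y(t+1)=T(\mathbf y(t)),\qquad T_i(\mathbf z)=(1-\alpha_i)z_i+\frac{\alpha_i}{2}\log\frac{P_i(\mathbf z)}{Q_i(\mathbf z)}.\tag{3}$$

A second assumption in [1] concerns the network of controllers that executes (3). It has no effect on the sequence $\{\mathbf y(t)\}$, so we omit it.

Let $\bar Y$ be the closed convex hull of $\{\mathbf y(t)\}_{t\ge0}$, and set

$$p_{il}(\mathbf z)=\frac12\left[\frac{b_{il}e^{z_l}}{P_i(\mathbf z)}+\frac{b_{li}e^{-z_l}}{Q_i(\mathbf z)}\right].\tag{4}$$

Note that $p_{il}\ge0$ and $\sum_l p_{il}=1$. The rate parameters of [1] are

$$\eta=\inf\{p_{il}(\mathbf z)\mid \mathbf z\in\bar Y,\ i\in\mathcal V,\ l\in\mathcal N_i\},\qquad \gamma=\min_{i\in\mathcal V}\{1-\alpha_i,\ \alpha_i\eta\}.$$

The infimum is written as a minimum in [1]. The two agree once $\{\mathbf y(t)\}$ is known to converge.

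## III. Main Results

### A. Convergence and Rate

Denote the increments by $\mathbf s(t)=\mathbf y(t+1)-\mathbf y(t)$, and put

$$\sigma=\mathrm{sp}(\mathbf s(0)),\qquad q=1-N\gamma^d.$$

*Theorem 1:* Let Assumption 1 hold, and run (3) from any $\mathbf y(0)\in\mathbb R^N$ with any $\alpha_i\in(0,1)$. Then $\gamma>0$, $q\in[0,1)$, and $\mathbf y(t)$ converges to some $\mathbf y^*\in Y^*$. For all $t\ge0$,

$$\|\mathbf y(t)-\mathbf y^*\|_\infty\le\frac{d}{1-q}\,\mathrm{sp}(\mathbf s(t))\le\frac{d\sigma}{1-q}\,q^{\lfloor t/d\rfloor}.\tag{5}$$

In particular, for any positive $\Gamma\ge 3d\sigma/(1-q)$, all $i\in\mathcal V$ and all $t\ge0$,

$$|y_i(t+1)-y_i^*|\le\Gamma\mu^t,\qquad \mu=(1-2\gamma^d)^{1/d}<1.\tag{6}$$

*Proof:* The proof is given in the Appendix. ∎

Convergence to a point of $Y^*$ together with (6) is the statement of [1, Thm. 2], with the same $d$, $\eta$, $\gamma$ and $\mu$. Since $\mathrm{sp}(\mathbf v)\le2\|\mathbf v\|_\infty$, the first inequality in (5) also yields a termination test.

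*Corollary 1:* In the setting of Theorem 1, let $0<\gamma_0\le\gamma$ and $\epsilon>0$. If $\|\mathbf s(t)\|_\infty\le N\gamma_0^d\epsilon/(2d)$, then $\|\mathbf y(t)-\mathbf y^*\|_\infty\le\epsilon$.

Inequality (11) below supplies a valid, though very conservative, $\gamma_0$ from the weighted graph, the step sizes and the first increment.

### B. Comparison with the Original Proof

Both proofs linearize $T$ and multiply $d$ stochastic matrices. The proof in [1] linearizes between $\mathbf y(t)$ and an optimal solution $\mathbf y^\dagger$, and this choice calls for three further arguments.

1. *Existence.* The point $\mathbf y^\dagger$ is obtained from an equivalent eigenvalue problem, using the Perron-Frobenius theorem, continuity of eigenvalues and compactness.
2. *Positive weights.* The trajectory is bounded relative to $\mathbf y^\dagger$, and the weights are minimized over an auxiliary compact set containing both.
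3. *Refinement.* The resulting rate depends on the auxiliary set. Once convergence is known, the argument is applied again with $\mathbf y^\dagger\in\bar Y$.

We linearize between $\mathbf y(t)$ and $\mathbf y(t+1)$. No optimal solution is involved, so the first argument disappears. The segment already lies in $\bar Y$, so the third disappears too. The second becomes one inequality along a directed path. The only added observation is that the entries of an increment cannot be all positive or all negative.

*Remark 1:* The classical fact that $Y^*\neq\varnothing$ under Assumption 1 is now a consequence of the theorem. The improvement from $2$ to $N$ is a separate matter: it comes from Doeblin's estimate, which could also be inserted into the proof in [1].

## IV. Examples

Let $\mathcal G$ be the complete graph with unit weights and no self-loops, so that $d=1$.

First take $N=2$ and $\alpha_1=\alpha_2=\alpha$. Then $\eta=1$ and $q=\mu=|1-2\alpha|$. Each iteration multiplies $y_1-y_2$ by exactly $1-2\alpha$, so the rate in Theorem 1 is attained.

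Next take any $N\ge2$ and $\alpha_i=1/2$, and let $\rho=\mathrm{sp}(\mathbf y(0))$. Here $T_i(\mathbf z)$ lies between $\min_k z_k$ and $\max_k z_k$, so $\mathrm{sp}\le\rho$ on $\bar Y$. By (4), $e^{-\rho}/(N-1)\le\eta\le1/(N-1)$, and $\gamma=\eta/2$. Hence

$$\mu\ge1-\frac1{N-1},\qquad q\le1-\frac{e^{-\rho}}2.$$

For fixed $\rho$, the factor $\mu$ tends to one as the network grows, while $q$ stays bounded away from one.

## Appendix

### Proof of Theorem 1

Until Step 3, we know only that $\gamma\ge0$.

**Step 1: The span of an increment bounds its size.** Write $\mathbf y=\mathbf y(t)$ and $\mathbf s=\mathbf s(t)$. Rearranging (3) and substituting into (2) gives

$$P_i(\mathbf y)=e^{2y_i+2s_i/\alpha_i}Q_i(\mathbf y),\qquad \partial_iF(\mathbf y)=e^{y_i}Q_i(\mathbf y)\big(1-e^{2s_i/\alpha_i}\big).\tag{7}$$

The partial derivatives sum to zero, so $\min_i s_i\le0\le\max_i s_i$. Hence $\|\mathbf s\|_\infty\le\mathrm{sp}(\mathbf s)$.

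**Step 2: The span contracts.** The Jacobian of $T$ is $T'=\mathrm{diag}(1-\alpha_i)+[\alpha_ip_{il}]$. By the fundamental theorem of calculus,

$$\mathbf s(t+1)=T(\mathbf y(t+1))-T(\mathbf y(t))=A(t)\mathbf s(t),\qquad A(t):=\int_0^1T'\big(\mathbf y(t)+\theta\mathbf s(t)\big)\,\mathrm d\theta.\tag{8}$$

The matrix $A(t)$ is stochastic, so it does not increase the span. The segment of integration lies in $\bar Y$, so $[A(t)]_{il}\ge\gamma$ for $l\in\mathcal N_i\cup\{i\}$.

Any node can be reached from any other in exactly $d$ moves, each going to a neighbor or staying in place. Thus every entry of the stochastic matrix $\Phi=A(t+d-1)\cdots A(t)$ is at least $\gamma^d$. It follows that $\Psi=\Phi-\gamma^d\mathbf 1\mathbf 1^{\mathsf T}$ is nonnegative with row sums $q$, and in particular $q\in[0,1]$. For any $\mathbf v$, the vectors $\Phi\mathbf v$ and $\Psi\mathbf v$ differ by a multiple of $\mathbf 1$, so $\mathrm{sp}(\Phi\mathbf v)=\mathrm{sp}(\Psi\mathbf v)\le q\,\mathrm{sp}(\mathbf v)$. With (8) and Step 1, this gives

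$$\|\mathbf s(t+n)\|_\infty\le\mathrm{sp}(\mathbf s(t+n))\le q^{\lfloor n/d\rfloor}\,\mathrm{sp}(\mathbf s(t)),\qquad\forall t,n\ge0.\tag{9}$$

**Step 3: The contraction is strict.** Let

$$\kappa=\sum_{(ij)\in\mathcal E}b_{ij}\Big/\min_{(ij)\in\mathcal E}b_{ij},\qquad C=\log\kappa+\frac{2\sigma}{\min_i\alpha_i}\ge0.$$

Fix $t$, and write $\mathbf y=\mathbf y(t)$ and $m=\min_k y_k$. By (9), $s_i(t)\le\sigma$. For each $(ij)\in\mathcal E$, (7) then gives $b_{ij}e^{y_j}\le P_i(\mathbf y)\le e^{2y_i+2\sigma/\alpha_i-m}\sum_kb_{ki}$, and therefore

$$y_j-m\le2(y_i-m)+C.\tag{10}$$

Start at a node where $y_i=m$. By strong connectivity, every other node is reached along a directed path of some length $\ell<N$, and (10) gives $y_j-m\le(2^\ell-1)C$ at its end. Thus $\mathrm{sp}(\mathbf y(t))\le R:=2^NC$ for all $t$. By convexity and continuity, $\mathrm{sp}\le R$ on $\bar Y$. For $\mathbf z\in\bar Y$ and $l\in\mathcal N_i$, one of the two fractions in (4) is then at least $e^{-R}/\kappa$, so

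$$\eta\ge e^{-R}/(2\kappa)>0.\tag{11}$$

Hence $\gamma>0$ and $q<1$.

**Step 4: Summation.** By (9),

$$\sum_{n\ge0}\|\mathbf s(t+n)\|_\infty\le\frac{d}{1-q}\,\mathrm{sp}(\mathbf s(t))\le\frac{d\sigma}{1-q}\,q^{\lfloor t/d\rfloor}.$$

So $\mathbf y(t)$ converges to a limit $\mathbf y^*$ that satisfies (5). Letting $t\to\infty$ in (7) gives $\nabla F(\mathbf y^*)=\mathbf 0$, and $\mathbf y^*\in Y^*$ because $F$ is convex.

To obtain (6) from (5), it suffices to check that $q^{\lfloor(t+1)/d\rfloor}\le3\mu^t$. Since $N\ge2$, we have $0\le q\le\mu^d<1$, which settles the case $d=1$. If $d\ge2$, then $N\ge3$, so $q\ge0$ gives $\gamma^d\le1/3$ and $\mu^d\ge1/3$. Hence $q^{\lfloor(t+1)/d\rfloor}\le\mu^{t-d}\le3\mu^t$. ∎
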